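\documentclass[prd,aps,notitlepage,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{Conditional Quantum Types and the Capacity of Arbitrarily Varying Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical decoder can compute the joint type of the output with every codeword, while the corresponding quantum measurements are incompatible. We show that, for a random codebook, a single measurement produces a list of bounded size which is very likely to contain any given codeword whose empirical mutual information with the output exceeds the rate by a fixed margin. From this we derive a single-letter formula for the average-error capacity, without shared randomness, of finite-dimensional arbitrarily varying channels with classical inputs, quantum outputs, and a jammer that may be entangled across channel uses. The sender and the jammer each have a cost constraint. The formula holds for every fixed list size and all positive budgets, apart from one threshold value of the jammer's budget. It extends the Csisz\'ar--Narayan theorem to these channels, and for classical channels it supplies an unconditional converse for list decoding under constraints.
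\end{abstract}
\maketitle

\section{Introduction}

Much of the strength of the classical method of types comes from the freedom to examine one received word many times \cite{Csiszar}. The decoder can find all codewords that look plausible and then compare them with each other. Csisz\'ar and Narayan \cite{CN} used this freedom to determine the capacity of an arbitrarily varying channel under cost constraints, where a jammer may spend its budget imitating a codeword.

Grootveld \cite{Grootveld} recently built a quantum method of types from Keyl's tomography protocol \cite{Keyl}, naming arbitrarily varying channels among the classical motivations. His measurement can be conditioned on a classical sequence, but different sequences require incompatible measurements. Universal decoders for memoryless channels \cite{Hayashi,WHMC} succeed because a wrong codeword rarely looks plausible. Against a jammer this is no longer true.

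Existing capacity theorems for quantum arbitrarily varying channels without shared randomness \cite{AB,BDNW} avoid the difficulty by sending a short random key ahead of the message, following Ahlswede \cite{Ahlswede}. This does not handle a constrained jammer, who can afford any attack on a short prefix.

We prove that the plausible codewords of an exponentially large random codebook can be found by one measurement (Theorem \ref{thm:list}). The statement is an operator inequality, so it applies to arbitrary output states. We then determine the average-error capacity of finite-dimensional channels with a finite input alphabet, one input constraint, and an entangled jammer with one cost constraint (Theorem \ref{thm:capacity}). The result covers every fixed list size $L$ and all positive budgets except a single threshold for the jammer, which is also excluded in \cite{CN}. We know of no earlier formula for constrained quantum-output channels without shared randomness, even with $L=1$ and a classical jammer. For classical channels with $L\ge2$, the best converse known to us depends on a combinatorial conjecture \cite{ZJB}.

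\section{Preliminaries}

\subsection{Notation}

We write $\mc D_d$ for the states on $\mathbb C^d$, with $d\ge2$, and $\Delta(\mc X)$ for the distributions on a finite set $\mc X$. Logarithms are natural, and $H$ denotes both Shannon and von Neumann entropy. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. An effect is an operator between $0$ and $\id$. For Hermitian $Y$, an expression such as $\{Y\ge a\}$ denotes a spectral projection.

We use Hoeffding's inequality \cite{Hoeffding} in the following form. An average of $n$ independent variables in $[0,\kappa]$ exceeds its mean by $\delta$ with probability at most $e^{-2n\delta^2/\kappa^2}$. The same bound holds for the lower tail and for sampling without replacement.

\subsection{Schur--Weyl duality and empirical operators}

For a Young diagram $\lambda\vdash_d m$, put $\bar\lambda=\lambda/m$ and let $\Pi_\lambda$ project onto the corresponding Schur--Weyl block of $(\mathbb C^d)^{\otimes m}$. There are at most $(m+1)^d$ diagrams. Each $\Pi_\lambda$ is a linear combination of permutations and commutes with all permutations. An operator commuting with all permutations and all unitaries $U^{\otimes m}$ is a linear combination of the $\Pi_\lambda$.

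\begin{lemma}[Estimates for Schur--Weyl blocks \cite{KW,Harrow}]
For $\lambda\vdash_d m$ and $\rho\in\mc D_d$ with decreasingly ordered spectrum $\mathrm{spec}\,\rho$,
\begin{gather}
(m+d)^{-d(d+1)/2}e^{mH(\bar\lambda)}\le\Tr\Pi_\lambda\le(m+1)^{d(d-1)/2}e^{mH(\bar\lambda)},\label{eq:dim}\\
\Tr[\Pi_\lambda\rho^{\otimes m}]\le(m+1)^{d(d-1)/2}e^{-mD(\bar\lambda\|\mathrm{spec}\,\rho)},\label{eq:KW}\\
\Tr[\Pi_\lambda\diag(\bar\lambda)^{\otimes m}]\ge(m+d)^{-d(d+1)/2}.\label{eq:KWlower}
\end{gather}
\end{lemma}

The next statement combines Theorem 1, Corollary 1 and Proposition 1 of \cite{Grootveld}.

\begin{lemma}[Empirical operators]\label{lem:empirical}
For each $m\ge1$ there is a finite POVM $\mc M_m$ on $(\mathbb C^d)^{\otimes m}$, with permutation-invariant elements and outcomes $\hat\sigma\in\mc D_d$, such that on every input $\rho^{\otimes m}$,
\[
\Pr[\|\hat\sigma-\rho\|_1\ge\delta]\le 9d^8(m+1)^{6d^2}e^{-m\delta^2/4}.
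\]
\end{lemma}

\subsection{Operator inequalities}

\begin{lemma}[Operator Chernoff bound \cite{AW,Tropp}]
Let $Y_j$ be finitely many independent random effects in dimension $N$, with $\|\sum_j\E Y_j\|\le\mu$. Then $\E\exp(\theta\|\sum_jY_j\|)\le N\exp((e^\theta-1)\mu)$ for all $\theta>0$.
\end{lemma}

Taking $\theta=1$, or $\theta=\log(1/\mu)$ when $0<\mu<1$, gives
\begin{align}
\E\Big\|\sum_jY_j\Big\|&\le2\mu+\log N,\label{eq:mean}\\
\Pr\Big[\Big\|\sum_jY_j\Big\|\ge\alpha\Big]&\le eN\mu^\alpha.\label{eq:tail}
\end{align}

Let $K\ge0$ be an observable on $\mathbb C^{d'}$, let $K_t$ be its copy on site $t$, and set
\[
\kappa=\max\{1,\|K\|\},\qquad \Theta_{n,\Lambda}=\Big\{\sum_{t=1}^nK_t\le n\Lambda\Big\}.
\]
The \emph{cost} of a product state $\bigotimes_t\sigma_t$ is $\frac1n\sum_t\Tr[K\sigma_t]$. We need a version of the de Finetti reductions of \cite{CKR,LW}.

\begin{lemma}[Reduction to product states]\label{lem:deFinetti}
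Let $\mathbf w\in\mc W^n$, and let $Y$ be an effect on $(\mathbb C^{d'})^{\otimes n}$ that commutes with the permutations fixing $\mathbf w$. Suppose that $\Tr[Y\bigotimes_t\sigma_{w_t}]\le\beta$ whenever $\bigotimes_t\sigma_{w_t}$ has cost at most $\Lambda+\zeta$, where $\zeta>0$. Then
\[
\|\Theta_{n,\Lambda}Y\Theta_{n,\Lambda}\|\le(n+1)^{2|\mc W|d'^2}\max\{\beta,e^{-2n\zeta^2/\kappa^2}\}.
\]
\end{lemma}

\begin{proof}
The norm equals $\Tr[Y\omega]$ for a state $\omega$ supported in $\Theta_{n,\Lambda}$. By averaging, we may take $\omega$ invariant under the permutations fixing $\mathbf w$. Its canonical purification $\psi$ then lies in a tensor product of symmetric subspaces, of dimension $N\le(n+1)^{|\mc W|d'^2}$. Hence
\[
\psi=N\int\langle\phi|\psi\rangle\,\phi\;d\phi,\qquad \phi=\bigotimes_t\phi_{w_t},
\]
where the $\phi_w\in\mathbb C^{d'}\otimes\mathbb C^{d'}$ are independent Haar-random unit vectors. Since $|\langle\phi|\psi\rangle|\le\|\Theta_{n,\Lambda}\phi\|$,
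\[
\Tr[Y\omega]=\|Y^{1/2}\psi\|^2\le N^2\max_\phi\|\Theta_{n,\Lambda}\phi\|^2\,\|Y^{1/2}\phi\|^2.
\]
If the marginal of $\phi$ has cost at most $\Lambda+\zeta$, then $\|Y^{1/2}\phi\|^2\le\beta$. Otherwise Hoeffding's inequality gives $\|\Theta_{n,\Lambda}\phi\|^2\le e^{-2n\zeta^2/\kappa^2}$.
\end{proof}

\section{Conditional Quantum Types}

Fix finite alphabets $\mc U,\mc X$ and a sequence $\bu\in\mc U^n$. For $\bx\in\mc X^n$, let $A_u=\{t:u_t=u\}$ and $A_{u,x}=\{t\in A_u:x_t=x\}$.

\begin{definition}
To measure the \emph{joint type} of $n$ systems with $(\bu,\bx)$, apply $\mc M_{|A_{u,x}|}$ to each nonempty $A_{u,x}$, obtain $\hat\sigma_{u,x}$, and report
\[
\hat\tau=\sum_{u,x}\frac{|A_{u,x}|}{n}\,|u,x\rangle\langle u,x|\otimes\hat\sigma_{u,x}.
\]
For $A\subseteq[n]$, let $\Pi^A_\lambda$ be $\Pi_\lambda$ acting on the sites in $A$. The \emph{empirical entropy} and \emph{empirical mutual information} are the observables
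\[
\hat H_A=|A|\sum_{\lambda\vdash_d|A|}H(\bar\lambda)\Pi_\lambda^A,\qquad
\hat I_\bx=\frac1n\sum_u\Big(\hat H_{A_u}-\sum_x\hat H_{A_{u,x}}\Big),
\]
with $\hat H_\emptyset=0$.
\end{definition}

Projections $\Pi^A_\lambda$ on nested or disjoint sets commute, so the terms of $\hat I_\bx$ commute with each other. Also $\|\hat I_\bx\|\le\log d$. The spectral projections of $\hat I_\bx$ are essentially the tests in Hayashi's universal code \cite{Hayashi}, and the first two properties below are of a familiar kind.

Given distributions $P_u\in\Delta(\mc X)$, a \emph{random word} $\bx$ has independent letters $x_t\sim P_{u_t}$. All estimates in this section are uniform in $\bu$, the $P_u$ and the states involved, for fixed $d,\mc U,\mc X$.

\begin{theorem}[Conditional quantum types]\label{thm:types}
Let $\bx$ be a random word.
\begin{enumerate}
\item (Concentration): Suppose the systems are in the state $\bigotimes_t\rho_{u_t,x_t}$. Put $\bar\rho_u=\sum_xP_u(x)\rho_{u,x}$ and
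\[
\tau=\sum_{u,x}\frac{|A_u|}nP_u(x)|u,x\rangle\langle u,x|\otimes\rho_{u,x},\qquad
I_\tau=\sum_u\frac{|A_u|}n\Big(H(\bar\rho_u)-\sum_xP_u(x)H(\rho_{u,x})\Big).
\]
For each $\delta>0$ there is $c>0$ such that, for large $n$ and on average over $\bx$,
\[
\Pr[\|\hat\tau-\tau\|_1>\delta]\le e^{-cn},\qquad\Pr[|\hat I_\bx-I_\tau|>\delta]\le e^{-cn}.
\]
\item (Packing): For every $a$, we have $\E\{\hat I_\bx\ge a\}\le\poly(n)e^{-na}\id$.
\item (Asymptotic commutativity): As $n\to\infty$, $\max_{\bx,\bx'\in\mc X^n}\|[\hat I_\bx,\hat I_{\bx'}]\|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Fix $\theta>0$. By Hoeffding's inequality, $|A_{u,x}|$ is within $n\theta$ of $|A_u|P_u(x)$ except with exponentially small probability. Given $\bx$, Lemma \ref{lem:empirical} shows that $\frac{|A_{u,x}|}n\|\hat\sigma_{u,x}-\rho_{u,x}\|_1>\theta$ has probability at most $\poly(n)e^{-n\theta^2/4}$. Summing over $u,x$ with $\theta$ small proves the first bound.

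For the second, there is $c'>0$ such that for large $n$, all $A\subseteq[n]$ and all $\rho$,
\begin{equation}\label{eq:entropy}
\Tr\big[\{|\hat H_A-|A|H(\rho)|>n\theta\}\,\rho^{\otimes A}\big]\le e^{-c'n}.
\end{equation}
Indeed, the projection vanishes if $|A|\log d\le n\theta$. Otherwise we use \eqref{eq:KW}, Pinsker's inequality and uniform continuity of $H$. Apply \eqref{eq:entropy} to $A_{u,x}$ conditionally on $\bx$. Apply it also to $A_u$, which does not depend on $\bx$ and carries the average state $\bar\rho_u^{\otimes A_u}$. These observables commute, so a union bound finishes the argument.

\item Condition on the sizes $|A_{u,x}|$. The partitions of the different $A_u$ are then independent and uniformly distributed. For fixed $u$ and fixed diagrams, consider the projection
\[
Q_u=\Pi^{A_u}_{\lambda_u}\prod_x\Pi^{A_{u,x}}_{\lambda_{u,x}}
\]
on the sites $A_u$. Its expectation is permutation invariant, unitarily invariant and supported in $\Pi_{\lambda_u}^{A_u}$. Comparing traces and using \eqref{eq:dim},
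\[
\|\E Q_u\|\le\frac{\prod_x\Tr\Pi_{\lambda_{u,x}}}{\Tr\Pi_{\lambda_u}}
\le\poly(n)\exp\Big(\sum_x|A_{u,x}|H(\bar\lambda_{u,x})-|A_u|H(\bar\lambda_u)\Big).
\]
Thus $\{\hat I_\bx\ge a\}$ is a sum of polynomially many projections $\bigotimes_uQ_u$, each with expectation at most $\poly(n)e^{-na}\id$.

\item We approximate $\hat H_A$ by a sum of local terms. Fix $\theta>0$. By \eqref{eq:entropy} there is $k$ such that
\[
\big|\Tr[\hat H_{[k]}\rho^{\otimes k}]/k-H(\rho)\big|\le\theta\qquad\text{for all }\rho.
\]
For $|A|=m\ge k$, let $Z_A/m$ be the average of $\hat H_C/k$ over all $k$-element sets $C\subseteq A$. By invariance, it acts on $\Pi^A_\lambda$ as a scalar $z_\lambda$.

Take $\rho=\diag(\bar\lambda)$ and $\omega=\Pi_\lambda\rho^{\otimes m}/\Tr[\Pi_\lambda\rho^{\otimes m}]$. Since $\omega$ is permutation invariant, $z_\lambda=\Tr[\omega Y]$, where $Y$ averages $\hat H_C/k$ over just $\lfloor m/k\rfloor$ disjoint sets $C$. In the state $\rho^{\otimes m}$, the event $|Y-H(\bar\lambda)|>2\theta$ has probability exponentially small in $m$, by Hoeffding's inequality. By \eqref{eq:KWlower} we have $\omega\le\poly(m)\rho^{\otimes m}$, so the same holds in $\omega$. Hence there is $m_0$ such that $|z_\lambda-H(\bar\lambda)|\le3\theta$ for all $m\ge m_0$ and all $\lambda$.

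Set $Z_A=0$ when $|A|<m_0$. Then $\|\hat H_A-Z_A\|\le3\theta n+m_0\log d$ for every $A$, and both operators have norm at most $n\log d$. The norms of the terms of $Z_A$ touching a given site sum to at most $k\log d$. Terms on disjoint sites commute, so
\[
\frac{\|[\hat H_A,\hat H_{A'}]\|}{n^2}\le\frac{2(k\log d)^2}n+4\log d\,\Big(3\theta+\frac{m_0\log d}n\Big).
\]
Let $n\to\infty$ and then $\theta\to0$. The claim follows because $\hat I_\bx$ has a bounded number of terms.\qedhere
\end{enumerate}
\end{proof}

Classically, packing alone lets the decoder list every plausible codeword. For operators it does not. The rank-one projections of two mutually unbiased bases of $\mathbb C^N$ sum to $2\cdot\id$, but any $r$ of them have a sum of norm at most $1+r/\sqrt N$. A list of size $r$ therefore contains a uniformly chosen basis state with probability at most $\frac12(1+r/\sqrt N)$. Asymptotic commutativity removes this obstruction, even though the number of tests is exponential.

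\begin{theorem}[Testing a whole codebook]\label{thm:list}
Let $0<R<b$ and $\epsilon>0$. There is an integer $r$, independent of $n$, with the following property. If $\bx_1,\dots,\bx_M$ are independent random words with $M\le e^{nR}$, then with probability tending to one there is a POVM $\{E_S:S\subseteq[M],\ |S|\le r\}$ such that
\begin{equation}\label{eq:list}
\sum_{S\not\ni i}E_S\le\epsilon\id+\{\hat I_{\bx_i}<b\}\qquad\text{for every }i\in[M].
\end{equation}
\end{theorem}

The construction repeats one weak measurement, much like the blended measurements of \cite{WB}. Here the number of repetitions does not grow with $M$.

\begin{proof}
Put $a=(R+b)/2$. Choose a continuous $f:\mathbb R\to[0,1]$ that vanishes on $(-\infty,a]$ and equals one on $[b,\infty)$. Set $T_j=f(\hat I_{\bx_j})$ and
\[
\gamma=\frac1n+\max_{\bx,\bx'}\|[f(\hat I_\bx),f(\hat I_{\bx'})]\|.
\]
Theorem \ref{thm:types}(3) and polynomial approximation of $f$ on $[-\log d,\log d]$ give $\gamma\to0$.

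Let $\mu=e^{-n(a-R)/2}$. By packing, $4n^2M\|\E T_j\|\le\mu$ for large $n$. The commutator $C_{ij}=[T_i,T_j]$ satisfies
\[
C_{ij}^\dagger C_{ij}\le2T_jT_i^2T_j+2T_iT_j^2T_i\le2T_j+2T_iT_jT_i.
\]
Conditionally on $\bx_i$, the operators $C_{ij}^\dagger C_{ij}/\gamma^2$ with $j\ne i$ are therefore independent effects whose expectations sum to at most $\mu\id$. Fix $\alpha\ge1$ with $\alpha(a-R)/2>R+\log d$. By \eqref{eq:tail}, except with probability $e(M+1)d^n\mu^\alpha\to0$,
\begin{equation}\label{eq:good}
\sum_jT_j\le\alpha\id,\qquad\sum_jC_{ij}^\dagger C_{ij}\le\alpha\gamma^2\id\quad\text{for all }i.
\end{equation}

Assume \eqref{eq:good}, and define an instrument with Kraus operators
\[
F_j=T_j/\sqrt{2\alpha}\quad(j\in[M]),\qquad F_0=\Big(\id-\sum_{j\ge1}F_j^2\Big)^{1/2}.
\]
Apply it $r$ times, and let $S$ be the set of nonzero outcomes.

Fix $i$. The operator $W=\sum_{j\ge1}|j\rangle\otimes F_j$ obeys $\|W\|^2\le1/2$ and $\|(\id\otimes T_i)W-WT_i\|\le\gamma/\sqrt2$. Consequently $\|[W^\dagger W,T_i]\|\le\gamma$. Writing $\sqrt{1-z}=1-\sum_{k\ge1}c_kz^k$ with $c_k\ge0$, we get
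\[
\|[F_0,T_i]\|\le\gamma\sum_{k\ge1}kc_k2^{1-k}=\gamma/\sqrt2.
\]
It follows that the contraction $V=\sum_{j\ge0,\,j\ne i}|j\rangle\otimes F_j$ satisfies $\|(\id\otimes T_i)V-VT_i\|\le\gamma$.

Let $\Phi(Y)=V^\dagger(\id\otimes Y)V$ and $B=\Phi(\id)=\id-T_i^2/(2\alpha)$. The effect of never observing $i$ is $\Phi^r(\id)$. Since $\alpha\ge1$, we have $\|(\id\otimes B)V-VB\|\le\gamma$, and so $\|\Phi(B^k)-B^{k+1}\|\le k\gamma$. As $\Phi$ does not increase norms, $\|\Phi^r(\id)-B^r\|\le r^2\gamma$. Finally, functional calculus gives
\[
B^r\le\Big(1-\frac1{2\alpha}\Big)^r\id+\{\hat I_{\bx_i}<b\}.
\]
Choose $r$ with $(1-\frac1{2\alpha})^r\le\epsilon/2$. Then \eqref{eq:list} holds once $r^2\gamma\le\epsilon/2$.
\end{proof}

\section{Arbitrarily Varying Channels}

A channel is a finite family $\{\mc N_x\}_{x\in\mc X}$ of completely positive trace-preserving maps from operators on $\mathbb C^{d'}$ to operators on $\mathbb C^d$. The sender chooses $\bx$, the jammer chooses a state $\omega$ on $(\mathbb C^{d'})^{\otimes n}$, and the receiver obtains $\mc N_\bx(\omega)$, where $\mc N_\bx=\bigotimes_t\mc N_{x_t}$. The sender has a cost function $g\ge0$ and the jammer a cost observable $K\ge0$. We normalize both so that their smallest value is zero, and fix budgets $\Gamma,\Lambda>0$.

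\begin{definition}
A code with list size $L$ consists of words $\bx_1,\dots,\bx_M$ with $\sum_tg(x_{i,t})\le n\Gamma$, and a POVM $\{D_S:S\subseteq[M],\ |S|\le L\}$. Its error is
\[
\max_\omega\frac1M\sum_{i=1}^M\sum_{S\not\ni i}\Tr[D_S\,\mc N_{\bx_i}(\omega)],
\]
where $\omega$ ranges over all states supported in $\Theta_{n,\Lambda}$. The capacity $C_L$ is the supremum of $\liminf_n\frac1n\log M$ over sequences of codes with error tending to zero.
\end{definition}

Thus the jammer knows the code but not the message, and there is no shared randomness. Ordinary decoding is the case $L=1$.

Adapting the classical notions of \cite{Ericson,BNP,Hughes}, we call a map $\sigma:\mc X^L\to\mc D_{d'}$ an \emph{$L$-symmetrizer} if $\mc N_{x_0}(\sigma(x_1,\dots,x_L))$ is a symmetric function of $x_0,\dots,x_L$. For $p\in\Delta(\mc X)$, define
\[
\Lambda_L(p)=\min_{L\text{-symmetrizers }\sigma}\ \sum_{x_1,\dots,x_L}p(x_1)\cdots p(x_L)\Tr[K\sigma(x_1,\dots,x_L)].
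\]
The symmetrizers form a compact set, so $\Lambda_L$ is continuous if one exists. If none exists, we set $\Lambda_L\equiv\infty$. For a single state $\sigma\in\mc D_{d'}$, let
\[
\chi(p,\sigma)=H\Big(\sum_xp(x)\mc N_x(\sigma)\Big)-\sum_xp(x)H(\mc N_x(\sigma)).
\]

An \emph{input law} $P$ consists of a distribution $P(u)$ on a finite set $\mc U$ together with distributions $P_u\in\Delta(\mc X)$. We put
\begin{gather*}
g(P)=\sum_{u,x}P(u)P_u(x)g(x),\qquad\Lambda_L(P)=\sum_uP(u)\Lambda_L(P_u),\qquad\Lambda_L^*=\max_{g(P)\le\Gamma}\Lambda_L(P),\\
I(P,\Lambda)=\min\Big\{\sum_uP(u)\chi(P_u,\sigma_u):\ \sigma_u\in\mc D_{d'},\ \sum_uP(u)\Tr[K\sigma_u]\le\Lambda\Big\}.
\end{gather*}

\begin{theorem}[Capacity against a constrained quantum jammer]\label{thm:capacity}
Let $L\ge1$ and $\Gamma,\Lambda>0$. If $\Lambda>\Lambda_L^*$, then $C_L=0$. If $\Lambda<\Lambda_L^*$, then
\begin{equation}\label{eq:capacity}
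C_L=\max\{I(P,\Lambda):\ g(P)\le\Gamma,\ \Lambda_L(P)\ge\Lambda\}>0.
\end{equation}
It suffices to take $|\mc U|=4$, both here and in the definition of $\Lambda^*_L$.
\end{theorem}

We first record some elementary properties of $I$. The function $\chi$ is continuous, convex in $\sigma$ and concave in $p$. A zero-cost state is strictly feasible, so Lagrange duality gives
\begin{equation}\label{eq:dual}
I(P,\Lambda)=\max_{\nu\ge0}\Big[\sum_uP(u)f_\nu(P_u)-\nu\Lambda\Big],\qquad f_\nu(p)=\min_\sigma\big(\chi(p,\sigma)+\nu\Tr[K\sigma]\big).
\end{equation}
Since $0\le f_\nu\le\log|\mc X|$, we may restrict to $\nu\le\log|\mc X|/\Lambda$. Hence $I$ is continuous in $(P,\Lambda)$ for fixed $\mc U$, and
\begin{equation}\label{eq:lipschitz}
I(P,\Lambda-\delta)\le I(P,\Lambda)+\frac{\delta\log|\mc X|}{\Lambda-\delta},\qquad0<\delta<\Lambda.
\end{equation}
For an optimal $\nu$, Carath\'eodory's theorem preserves the averages of $g$, $\Lambda_L$ and $f_\nu$ using four values of $u$. This replacement cannot decrease $I$. It proves the cardinality bound and shows that the maxima are attained.

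The decoder uses the Csisz\'ar--Narayan principle that a candidate should be kept only if it can attribute its competitors to the jammer. Fix $P$ and $\Lambda'>0$. For a finite set $S$ and $i\in S$, write $w=(u,(x_j)_{j\in S\setminus\{i\}})$. Let $\mc E_{S,i}$ be the compact set of states
\begin{equation}\label{eq:explain}
\sum_{u,\,x_S}q(w)P_u(x_i)\,|u,x_S\rangle\langle u,x_S|\otimes\mc N_{x_i}(\sigma_w),
\end{equation}
where $q$ is a distribution with $u$-marginal $P(u)$, the $\sigma_w$ are states, and $\sum_wq(w)\Tr[K\sigma_w]\le\Lambda'$.

\begin{proposition}[At most $L$ explanations]\label{prop:explain}
Suppose all $P(u)$ and $P_u(x)$ are positive and $\Lambda'<\Lambda_L(P)$. There is $\eta>0$ such that, for every $S$, no state is within trace-norm distance $\eta$ of more than $L$ of the sets $\mc E_{S,i}$.
\end{proposition}

\begin{proof}
For $j\ne i$, tracing out $x_j$ maps $\mc E_{S,i}$ into $\mc E_{S\setminus\{j\},i}$ and does not increase distances. So we may take $S=\{0,\dots,L\}$. By compactness, it is enough to show that $\bigcap_i\mc E_{S,i}$ is empty.

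In a common element, each $x_i$ has law $P_u$ given $u$ and all the other letters. The classical marginal is thus $P(u)\prod_iP_u(x_i)$, which is strictly positive. The conditional output states therefore satisfy
\[
\rho_u(x_0,\dots,x_L)=\mc N_{x_i}\big(\sigma^i_u((x_j)_{j\ne i})\big)\qquad\text{for every }i,
\]
where each family $\sigma^i$ has average cost at most $\Lambda'$. For a permutation $\pi$ of $S$, use the index $i=\pi^{-1}(0)$ to write
\[
\rho_u(x_{\pi(0)},\dots,x_{\pi(L)})=\mc N_{x_0}(\sigma_u^\pi(x_1,\dots,x_L)).
\]
Here $\sigma^\pi_u$ is $\sigma^i_u$ with its arguments reordered, so it has the same average cost. Averaging over $\pi$ gives an $L$-symmetrizer for each $u$. This implies $\Lambda_L(P)\le\Lambda'$, a contradiction.
\end{proof}

\begin{proposition}[Achievability]\label{prop:achieve}
Suppose all $P(u)$ and $P_u(x)$ are positive, $g(P)<\Gamma$ and $\Lambda_L(P)>\Lambda$. Then $C_L\ge I(P,\Lambda)$.
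\end{proposition}

Pruning a list with a short check is a classical device \cite{Langberg}. Our check uses positions sampled privately by the receiver, so the jammer cannot concentrate its budget on them.

\begin{proof}
Fix $0<R<I(P,\Lambda)$ and $\epsilon>0$. Choose $\zeta>0$ and $b$ such that
\[
\Lambda':=\Lambda+3\zeta<\Lambda_L(P),\qquad R<b<I(P,\Lambda').
\]
Take $\eta$ from Proposition \ref{prop:explain}, and $r$ from Theorem \ref{thm:list} with rate $(R+b)/2$. Fix sequences $\bu$ whose letter frequencies tend to $P(u)$, and draw $M=\lceil e^{nR}\rceil$ independent random words.

\emph{The decoder.} Choose a uniformly random set $\mc T$ of $s=\lfloor\sqrt n\rfloor$ positions. Let $\bx_i'$ and $\bx_i''$ be the restrictions of $\bx_i$ to $\mc T^c$ and $\mc T$.
\begin{enumerate}
\item On $\mc T^c$, apply the POVM $\{E_S\}$ of Theorem \ref{thm:list} for the words $\bx_i'$. If no such POVM exists, take $E_\emptyset=\id$.
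\item Given $S$, measure on $\mc T$ the joint type $\hat\tau$ with $\bu|_{\mc T}$ and all the words $(\bx''_j)_{j\in S}$.
\item Output those $i\in S$ for which $\hat\tau$ is within $\eta$ of $\mc E_{S,i}$.
\end{enumerate}
By Proposition \ref{prop:explain}, at most $L$ messages are output. Averaging over $\mc T$ defines a single POVM. Let $G_{S,i}$ be the effect on $\mc T$ for discarding $i$ in the last step. For fixed $\mc T$, the error against $\omega$ is $\Tr[\omega Y_{\mc T}]$, where $Y_{\mc T}$ is the effect
\[
Y_{\mc T}=\frac1M\sum_i\mc N_{\bx_i}^\dagger\Big(\sum_{S\not\ni i}E_S\otimes\id+\sum_{S\ni i}E_S\otimes G_{S,i}\Big).
\]

\emph{The budget on the sample.} Let $\Theta'=\Theta_{n-s,\Lambda+\zeta}$ act on $\mc T^c$, let $\Theta''=\Theta_{s,\Lambda+\zeta}$ act on $\mc T$, and put $\Theta=\Theta'\otimes\Theta''$. These projections are diagonal in a product eigenbasis of $K$. For large $n$, a basis vector in $\Theta_{n,\Lambda}$ always satisfies the constraint $\Theta'$. It violates $\Theta''$ with probability at most $e^{-2s\zeta^2/\kappa^2}$ over $\mc T$. Since $Y_{\mc T}\le2\Theta Y_{\mc T}\Theta+2(\id-\Theta)$, the error of the code is at most
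\begin{equation}\label{eq:total}
2\,\E_{\mc T}\|\Theta Y_{\mc T}\Theta\|+2e^{-2s\zeta^2/\kappa^2}.
\end{equation}

With probability tending to one, the frequencies of $\bu|_{\mc T}$ are within $\min\{\eta/2,\zeta/\kappa\}$ of $P(u)$ in $\ell_1$. Fix such a $\mc T$. The remaining expectations are over the codebook, and the estimates are uniform in $\mc T$. Theorem \ref{thm:list} gives
\[
\E\|\Theta Y_{\mc T}\Theta\|\le\epsilon+\E\|Y^{(1)}\|+\E\|Y^{(2)}\|+o(1),
\]
where
\[
Y^{(1)}=\frac1M\sum_i\Theta'\mc N_{\bx_i'}^\dagger\big(\{\hat I_{\bx'_i}<b\}\big)\Theta',\qquad
Y^{(2)}=\frac1M\sum_i\sum_{S\ni i}\mc N_{\bx'_i}^\dagger(E_S)\otimes\Theta''\mc N^\dagger_{\bx''_i}(G_{S,i})\Theta''.
\]

\emph{The message enters the list.} The effect $\E\,\mc N^\dagger_{\bx'_i}(\{\hat I_{\bx'_i}<b\})$ commutes with the permutations fixing $\bu|_{\mc T^c}$. Consider a state $\bigotimes_{t\in\mc T^c}\sigma_{u_t}$ of cost at most $\Lambda+2\zeta$. For large $n$ it satisfies $\sum_uP(u)\Tr[K\sigma_u]\le\Lambda'$. The states $\rho_{u,x}=\mc N_x(\sigma_u)$ therefore have $I_\tau\ge I(P,\Lambda')-o(1)$, which exceeds $b$ by a fixed margin. Theorem \ref{thm:types}(1) and Lemma \ref{lem:deFinetti} give $\|\E Y^{(1)}\|\to0$. The summands of $MY^{(1)}$ are independent effects, so \eqref{eq:mean} yields
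\[
\E\|Y^{(1)}\|\le2\|\E Y^{(1)}\|+\frac{n\log d'}M\longrightarrow0.
\]

\emph{The message is not discarded.} We claim that there is $\beta_n\to0$ such that, for all $S\ni i$ with $|S|\le r$ and all values of $(\bx_j'')_{j\in S\setminus\{i\}}$,
\begin{equation}\label{eq:fresh}
\big\|\Theta''\,\E_{\bx''_i}\big[\mc N^\dagger_{\bx''_i}(G_{S,i})\big]\,\Theta''\big\|\le\beta_n.
\end{equation}
Let $w_t=(u_t,(x_{j,t})_{j\in S\setminus\{i\}})$ for $t\in\mc T$. This sequence has an alphabet of bounded size. Denote its letter frequencies by $\hat q$. The averaged effect in \eqref{eq:fresh} commutes with the permutations fixing $\mathbf w$.

Consider a jammer state $\bigotimes_t\sigma_{w_t}$ of cost at most $\Lambda+2\zeta$, and apply Theorem \ref{thm:types}(1) with $\mathbf w$ in place of $\bu$. Except with probability $e^{-cs}$, the type $\hat\tau$ is within $\eta/2$ of the state \eqref{eq:explain} with $q=\hat q$. Replacing $\hat q(w)$ by $P(u)\hat q(w|u)$, with any conditional distribution if $u$ does not occur, moves this state by at most $\eta/2$ and raises the cost by at most $\zeta$. The resulting state lies in $\mc E_{S,i}$. So $i$ is discarded with probability at most $e^{-cs}$, and Lemma \ref{lem:deFinetti} proves \eqref{eq:fresh}.

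The summands of $Y^{(2)}$ are dependent, and we decouple them. Choose $\mc J\subseteq[M]$ uniformly at random. For $i\in\mc J$, set
\[
Y_i^{\mc J}=\sum_{S:\,S\cap\mc J=\{i\}}\mc N_{\bx'_i}^\dagger(E_S)\otimes\Theta''\mc N^\dagger_{\bx''_i}(G_{S,i})\Theta''.
\]
For $i\in S$, the event $S\cap\mc J=\{i\}$ has probability at least $2^{-r}$. All terms are positive, so
\[
Y^{(2)}\le\frac{2^r}M\,\E_{\mc J}\sum_{i\in\mc J}Y_i^{\mc J}.
\]
Condition on $\mc J$, on all the $\bx'_j$, and on the $\bx''_j$ with $j\notin\mc J$. Then $Y_i^{\mc J}$ depends only on $\bx''_i$. Since $\sum_S\mc N_{\bx'_i}^\dagger(E_S)=\id$, these operators are independent effects, and \eqref{eq:fresh} bounds their expectations by $\beta_n\id$. By \eqref{eq:mean},
\[
\E\|Y^{(2)}\|\le2^r\Big(2\beta_n+\frac{n\log d'}M\Big)\longrightarrow0.
\]

Thus the expectation of \eqref{eq:total} is at most $2\epsilon+o(1)$. As $g(P)<\Gamma$, the expected fraction of words violating the input constraint tends to zero. Replace these by a zero-cost word and keep the decoder. This raises the error by at most that fraction. Some codebook then has error at most $2\epsilon+o(1)$, and $\epsilon$ was arbitrary.
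\end{proof}

In the converse, the jammer imitates $L$ random codewords. The cost of this attack need not concentrate for an arbitrary code. We obtain concentration by conditioning on a few coordinates, an idea from \cite{Montanari,RT}.

\begin{proposition}[Weakly correlated subcodes]\label{prop:subcode}
For any words $\bx_1,\dots,\bx_M\in\mc X^n$ and any integer $k\ge1$, there is $\mc C\subseteq[M]$ with $|\mc C|\ge M/(4|\mc X|^k)$ such that
\[
\frac1{n^2}\sum_{t,t'}\|p_{tt'}-p_t\times p_{t'}\|_1\le2\sqrt{\frac{\log|\mc X|}k}.
\]
Here $p_t$ and $p_{tt'}$ are the one- and two-letter marginals of $\bx_i$ for $i$ uniform in $\mc C$.
\end{proposition}

\begin{proof}
Let $X_1,\dots,X_n$ be the letters of $\bx_i$ for $i$ uniform in $[M]$. For any positions $t,t_1,\dots,t_k$, the chain rule gives
\[
\sum_{j=1}^kI(X_t;X_{t_j}|X_{t_1},\dots,X_{t_{j-1}})\le\log|\mc X|.
\]
Averaging over independent uniform positions, we find a set $\mc Z$ of fewer than $k$ positions with
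\[
\frac1{n^2}\sum_{t,t'}I(X_t;X_{t'}|X_{\mc Z})\le\frac{\log|\mc X|}k.
\]
Partition the messages by the value of $X_{\mc Z}$. Cells in which the average mutual information exceeds $2\log|\mc X|/k$ have total probability at most $1/2$. Cells of probability below $1/(4|\mc X|^k)$ have total probability at most $1/4$. Let $\mc C$ be any remaining cell, and apply the inequalities of Pinsker and Jensen.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:capacity}]
\emph{Achievability.} Let $\Lambda<\Lambda_L^*$ and let $P$ attain the maximum in \eqref{eq:capacity}. Enlarging $\mc U$, give a small weight to a law attaining $\Lambda^*_L$, so that $\Lambda_L(P)>\Lambda$. Next give a much smaller weight to a zero-cost letter, so that also $g(P)<\Gamma$. Finally, perturb the $P_u$ to have full support and delete the values of $u$ of weight zero. These steps change $I(P,\Lambda)$ arbitrarily little, so Proposition \ref{prop:achieve} gives the lower bound.

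For the modified law, $I(P,\Lambda)>0$. Otherwise there would be states $\sigma_u$ of average cost at most $\Lambda$ with $\mc N_x(\sigma_u)$ independent of $x$. These are constant symmetrizers, contradicting $\Lambda_L(P)>\Lambda$.

\emph{Converse.} Now let $\Lambda>0$ be arbitrary. Consider codes with $\liminf\frac1n\log M=R>0$ and errors $\epsilon_n\to0$. Apply Proposition \ref{prop:subcode} with $k\to\infty$ so slowly that $k=o(n)$ and $|\mc X|^k\epsilon_n\to0$. The subcodes $\mc C$ have the same asymptotic rate, their errors tend to zero, and
\[
\xi_n:=\frac1{n^2}\sum_{t,t'}\|p_{tt'}-p_t\times p_{t'}\|_1\longrightarrow0.
\]
Let $P^{(n)}$ be the input law with $u=t$ uniform on $[n]$ and $P_t=p_t$. Then $g(P^{(n)})\le\Gamma$.

Fix $0<\delta<\Lambda$. A product state of cost at most $\Lambda-\delta$ has exponentially small weight outside $\Theta_{n,\Lambda}$. Projecting and normalizing changes it by $o(1)$ in trace norm, by the gentle measurement lemma. Hence the error of $\mc C$ against all such product states is at most some $\epsilon_n'\to0$.

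We first show that
\begin{equation}\label{eq:costconverse}
\liminf_{n\to\infty}\Lambda_L(P^{(n)})\ge\Lambda.
\end{equation}
Suppose instead that $\Lambda_L(P^{(n)})\le\Lambda-2\delta$ along a subsequence, for some $\delta>0$. Let $\sigma_t$ be an optimal symmetrizer for $p_t$. Draw $i_0,\dots,i_L$ independently and uniformly from $\mc C$, and set
\[
\omega_j=\bigotimes_{t=1}^n\sigma_t\big((x_{i_l,t})_{l\ne j}\big),\qquad j=0,\dots,L.
\]
By symmetry, the output $\mc N_{\bx_{i_j}}(\omega_j)$ is the same for all $j$. With probability $1-o(1)$ the $L+1$ messages are distinct, and then every list omits one of them. The pairs $(i_j,\omega_j)$ are identically distributed. So the expected error for message $i_0$ against $\omega_0$ is at least $(1-o(1))/(L+1)$.

On the other hand, $\omega_0$ is independent of $i_0$, and its cost has mean $\Lambda_L(P^{(n)})$. The costs at positions $t$ and $t'$ have covariance at most
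\[
\kappa^2\|p_{tt'}^{\otimes L}-(p_t\times p_{t'})^{\otimes L}\|_1\le L\kappa^2\|p_{tt'}-p_t\times p_{t'}\|_1.
\]
By Chebyshev's inequality, the cost exceeds $\Lambda-\delta$ with probability at most $L\kappa^2\xi_n/\delta^2$. The same expected error is therefore at most $\epsilon_n'+L\kappa^2\xi_n/\delta^2\to0$. This contradiction proves \eqref{eq:costconverse}.

Next, let the jammer use a product state $\bigotimes_t\sigma_t$ attaining $I(P^{(n)},\Lambda-\delta)$. Fano's inequality for lists, Holevo's bound and subadditivity of entropy give
\[
(1-\epsilon_n')\log|\mc C|\le\log(2L)+\sum_t\chi(p_t,\sigma_t)=\log(2L)+nI(P^{(n)},\Lambda-\delta).
\]
Using \eqref{eq:lipschitz} and letting $\delta\to0$, we obtain $R\le\liminf_nI(P^{(n)},\Lambda)$.

Reduce each $P^{(n)}$ to four values of $u$ and pass to a convergent subsequence. The limit $P$ satisfies
\[
g(P)\le\Gamma,\qquad\Lambda_L(P)\ge\Lambda,\qquad I(P,\Lambda)\ge R.
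\]
This proves the upper bound in \eqref{eq:capacity}. When $\Lambda>\Lambda_L^*$ no such $P$ exists, so $C_L=0$.
\end{proof}

The converse also holds at $\Lambda=\Lambda^*_L$, but we do not prove achievability there. Its attacks are asymptotically product states, so entanglement does not help the jammer lower the capacity away from this threshold.

\begin{corollary}[Two cases without time sharing]
\leavevmode
\begin{enumerate}
\item For $L=1$, Theorem \ref{thm:capacity} holds with $|\mc U|=1$.
\item Without constraints, $C_L=0$ if and only if an $L$-symmetrizer exists. Otherwise $C_L=\max_p\min_\sigma\chi(p,\sigma)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The functions $f_\nu$ and $\Lambda_1$ are concave. By \eqref{eq:dual}, replacing $P$ with $\sum_uP(u)P_u$ decreases neither $I$ nor $\Lambda_1$, and it preserves $g$. For the second statement take $g=0$ and $K=0$. Then $\Lambda_L$ is identically $0$ or identically $\infty$, so the threshold case cannot occur, and the same replacement applies.
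\end{proof}

As an example, let $\mc N_0$ be the identity on a qubit and let $\mc N_1$ rotate the Bloch sphere by $\theta\in(0,\pi]$ about the $y$ axis. Take $K=|1\rangle\langle1|$ and $g=0$. A $1$-symmetrizer is a pair with $\sigma(1)=\mc N_1(\sigma(0))$, which gives
\[
\Lambda_1(p)=\frac{1-c_p}2,\qquad c_p=\sqrt{1-4p(0)p(1)\sin^2(\theta/2)}.
\]
By convexity and reflection symmetry, the jammer's best Bloch vector lies in the $xz$ plane and is as short as its budget allows. Thus $I(p,\Lambda)=h\big(\frac{1-c_p(1-2\Lambda)}2\big)-h(\Lambda)$ for $\Lambda\le1/2$, where $h$ is the binary entropy. Both quantities are largest for uniform $p$, and we get
\[
C_1=\begin{cases}
h\Big(\dfrac{1-(1-2\Lambda)\cos(\theta/2)}2\Big)-h(\Lambda),&0<\Lambda<\sin^2(\theta/4),\\[2mm]
0,&\Lambda>\sin^2(\theta/4).
\end{cases}
\]
For $\theta<\pi$ the capacity drops discontinuously to zero at the threshold.

To compare with earlier results, take $\mc N_x(\sigma)=\sum_j\langle j|\sigma|j\rangle\rho_{x,j}$ with $K$ diagonal, which describes a classical jammer. Without constraints and with $L=1$, we recover the theorem of Ahlswede and Blinovsky \cite{AB}. For unconstrained quantum jammers, Boche, Deppe, N\"otzel and Winter \cite{BDNW} showed, also for quantum inputs, that the capacity is either zero or equal to its value with shared randomness. For classical inputs, the corollary decides between these alternatives by a single-letter condition.

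If the $\rho_{x,j}$ are diagonal as well, the channel is classical. The decoder can then be made deterministic by listing the messages it would include with probability greater than $L/(L+1)$. There are at most $L$ of these, and the error grows by a factor of at most $L+1$. Theorem \ref{thm:capacity} therefore recovers \cite{CN} for $L=1$, and \cite{BNP,Hughes} in the absence of constraints. For lists under constraints, Sarwate and Gastpar \cite{SG} gave bounds that differ in general. Zhang, Jaggi and Budkuley \cite{ZJB} used time sharing to find the smallest list size allowing a positive rate and a lower bound on the capacity, with a converse conditional on a combinatorial conjecture. The converse above needs no such assumption.

\end{document}
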